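# Byzantine Workers Cost Bits and Rounds: Minimax Limits of Robust Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed sparse regression without faults, short messages or few rounds can be offset by adding machines. We show that this fails when a fraction $\alpha$ of the workers is Byzantine, and we determine the price over all interactive protocols, up to logarithmic factors. Let the parameter be $s$-sparse in a large dimension $d$, and let each worker hold $n$ observations. With $B\le d$ bits per worker and any number of rounds, the Byzantine part of the minimax error is $\alpha\sqrt{\min\{s,d/B\}/n}$ if the faulty set is fixed in advance. It is $\alpha\sqrt{d/(Bn)}$, capped at the single-machine rate, if the set is chosen adaptively. With vector-sized messages and constant $\alpha$, each round reduces the error by a factor $\sqrt{s/n}$ and no more. Thus for $n=s^{1+\gamma}$ and many workers, exactly $\lceil1/\gamma\rceil$ rounds are needed for an accuracy that honest workers reach in one.

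## 1. Introduction

Two constraints meet when a high-dimensional model is fitted across many machines. Links are slow, so each machine can send only a limited number of bits in a limited number of rounds. In addition, some machines may be Byzantine and report whatever an adversary wishes. Each constraint has its own theory. This paper asks what they cost together.

Consider $m$ workers with $n$ observations each, $N=mn$, and an $s$-sparse parameter in $\mathbb R^d$. Without faults, the centralized rate can be reached by averaging debiased estimators (Lee et al., 2017) or by iterating a surrogate likelihood (Wang et al., 2017; Jordan et al., 2019; Fan et al., 2023). Yin et al. (2018) analyzed coordinate-wise medians and trimmed means as defenses against Byzantine workers. Zhou et al. (2023) and Tu et al. (2023) combined robust aggregation with surrogate losses. Our starting point is Wang, Zhang and Li (2026), who state the error bound

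$$
\sqrt{\frac{s\log d}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}+\Big(\frac{s\log d}{n}\Big)^{(T+1)/2}\tag{1}
$$

after $T$ rounds of gradient exchange. Later papers give upper bounds for further models (Wu and Shi, 2026; Wu, Liang and Shi, 2026; Wang, Sun, Li and Li, 2026).

The available lower bounds cannot tell whether the second and fourth terms of (1) are needed. The Byzantine bound $\alpha/\sqrt n$ of Yin et al. (2018) ignores communication; see Zhu et al. (2023) for dimension-free Byzantine terms in dense models. The communication bounds of Shamir (2014), Braverman et al. (2016) and Acharya et al. (2023) assume honest workers and vanish as $m$ grows. Arjevani and Shamir (2015) bound the number of rounds for a restricted class of algorithms on worst-case local objectives, and ask for multi-round bounds free of such restrictions. Closest in spirit are Cheu et al. (2021) and Acharya et al. (2021). They showed that privacy and communication constraints amplify manipulation in non-interactive protocols, mainly for discrete distributions.

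We prove lower bounds that hold for every interactive protocol, and we give an algorithm that matches them.

- **Bits.** Theorem 1 gives the minimax rate as a function of the number of bits per worker, with unlimited interaction. The term $\alpha\sqrt{s/n}$ in (1) is the true rate when workers send about $d/s$ bits or fewer. Reaching $\alpha/\sqrt n$ takes a budget of about $d$ bits per worker.
- **Rounds.** Theorem 2 bounds the minimax error after $T$ rounds. For constant $\alpha$ and vector-sized messages, the last term of (1) is unavoidable, up to a logarithmic factor per round. When $m$ is large, this need for interaction is caused entirely by the Byzantine workers.

Section 2 sets up the problem, Section 3 states the algorithm and the theorems, and Section 4 lists what remains open. All proofs are in the appendices.

### Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_0$ counts nonzero entries, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ are the usual Orlicz norms. The set $\mathcal U$ consists of the $2s$-sparse unit vectors in $\mathbb R^d$. The mean of $m$ numbers after deleting the $\beta m$ largest and $\beta m$ smallest is $\operatorname{trmean}_\beta$. The letters $c,C$ denote positive absolute constants, and $\omega$ denotes a factor $(\log d)^C$. All three may change from line to line.

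## 2. Problem Background

Machines $0,1,\dots,m$ each hold $n$ independent observations from

$$y=\langle\theta^\star,x\rangle+\varepsilon .$$

The data of machine $j$ are $Z_j=(X_j,y_j)$. Machine $0$ is the server and is honest. The others are workers.

In each round the server broadcasts an arbitrary message and specifies how many bits each worker must return. The workers reply simultaneously. After the last round the server outputs $\widehat\theta$. Computation, memory and shared randomness are unrestricted.

The adversary knows the distribution, all data and all random coins, and it controls at most $\alpha m$ workers. We consider two versions.

- A **static** adversary fixes its set of workers before the data and coins are drawn. This is the usual model behind bounds such as (1).
- An **adaptive** adversary may take over a worker at any time, after seeing the message that the worker is about to send.

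The minimax error is the infimum of all $r$ for which some protocol satisfies $P(\|\widehat\theta-\theta^\star\|>r)\le1/4$ for every adversary and every distribution obeying Assumption A below. We write $\mathcal R_{\rm st}(B)$ and $\mathcal R_{\rm ad}(B)$ when each worker sends at most $B$ bits in total, over any number of rounds. We write $\mathcal R_{\rm st}(T,b)$ and $\mathcal R_{\rm ad}(T,b)$ for $T$ rounds with at most $b$ bits per worker in each. Protocols may depend on $s,\sigma,\alpha$.

## 3. Main Results

The upper bounds come from a surrogate Newton iteration. As in Lugosi and Mendelson (2021), trimming may be applied along directions as well as coordinates.

> **Algorithm 1.** The server computes $\widehat\theta_0$, the least squares fit over $s$-sparse vectors on its own data. For $t=0,\dots,T-1$ it broadcasts $\widehat\theta_t$, and worker $j$ computes $g_j=X_j^\top(y_j-X_j\widehat\theta_t)/n$.
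>
> *Option I.* The worker sends $g_j$. Set $\widehat g(v)=\operatorname{trmean}_\alpha\{\langle v,g_j\rangle\}$.
>
> *Option II.* The worker sends $R_jg_j$, where $R_j\in\{\pm1\}^{r\times d}$ is a shared uniformly random matrix. Set $\widehat g(v)=\operatorname{trmean}_\alpha\{\langle R_jv,R_jg_j\rangle/r\}$.
>
> *Option III.* The coordinates are split into $\lceil d/r\rceil$ groups of size at most $r$. Each group is assigned a disjoint random team of $m'=\lfloor m/\lceil d/r\rceil\rfloor$ workers, who send those coordinates of $g_j$. Let $\widehat g(v)$ be the inner product of $v$ with the vector of coordinate-wise trimmed means, trimming $\lceil2\alpha m'+C\log d\rceil$ values on each side.
>
> The server then updates
> $$\widehat\theta_{t+1}\in\operatorname*{argmin}_{\|\theta\|_0\le s}\ \sup_{v\in\mathcal U}\big|\widehat g(v)-\widehat H(v,\theta-\widehat\theta_t)\big|.$$
> The form $\widehat H$ is either *local*, $\widehat H(v,w)=v^\top X_0^\top X_0w/n$, or *pooled*, $\widehat H(v,w)=\operatorname{trmean}_\alpha\{v^\top\widetilde\Sigma_jw\}$. Here $\widetilde\Sigma_j$ is the empirical second moment of $r'$ covariate vectors that worker $j$ sends in the first round.

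**Assumption A.**

- (A1) $\|\theta^\star\|_0\le s$.
- (A2) $\|\langle v,x\rangle\|_{\psi_2}\le3$ for all unit $v$, and $\Sigma=E[xx^\top]$ has eigenvalues in $[1/2,2]$.
- (A3) $E[\varepsilon x]=0$ and $\|\varepsilon\|_{\psi_2}\le2\sigma$.

**Assumption B.** For a sufficiently large absolute constant $C_0$, we have $n\ge C_0s\log d$ and $d\ge N^{C_0}$. Also $0\le\alpha\le1/8$, and $\alpha m$ is an integer.

**Remark 1.** The upper bounds use only $d\ge N$. The lower bounds use Gaussian designs with independent Gaussian noise. They therefore hold for any larger model, such as one with heavy tails, and for estimators built on any loss, including the pseudo-Huber and median losses.

### 3.1. The Cost in Bits

**Theorem 1.** *Suppose Assumption B holds and $B\ge C\log^2d$. Let $\Delta=\max\{1,d/B\}$. Up to a factor $\omega$ in either direction,*

$$
\mathcal R_{\rm st}(B)\simeq\frac{\sigma}{\sqrt n}\min\Big\{\sqrt s,\ \sqrt{\frac{s\Delta}{m}}+\alpha\sqrt{\min\{s,\Delta\}}\Big\},
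$$

$$
\mathcal R_{\rm ad}(B)\simeq\frac{\sigma}{\sqrt n}\min\Big\{\sqrt s,\ \sqrt{\frac{s\Delta}{m}}+\alpha\sqrt{\Delta}\Big\}.
$$

**Remark 2.** The term $\sqrt{s\Delta/m}$ is the familiar cost of compression (Braverman et al., 2016), and it can be offset by adding workers. The terms in $\alpha$ cannot. Compression by a factor $\Delta$ multiplies the adversary's effect by $\sqrt\Delta$, whatever the encoding. For a static adversary this growth stops at $\sqrt s$, which is the factor in (1). An adaptive adversary with $\alpha\ge\sqrt{sB/d}$ leaves the server essentially no better off than with its own data alone.

### 3.2. The Cost in Rounds

Define

$$
\bar\rho=\min\Big\{\sqrt{\tfrac sn},\ \big(\alpha+\sqrt{\tfrac sm}\big)\sqrt{\tfrac db}\Big\},\qquad
\rho_{\rm ad}=\min\Big\{\sqrt{\tfrac sn},\ \alpha\sqrt{\tfrac db}\Big\},\qquad
\rho_{\rm st}=\alpha\min\Big\{\sqrt{\tfrac sn},\ \sqrt{\tfrac db}\Big\}.
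$$

**Theorem 2.** *Suppose Assumption B holds and $b\ge Cd\log d$. For every $T\ge1$ and $\bullet\in\{{\rm st},{\rm ad}\}$,*

$$
\frac\sigma\omega\Big[\sqrt{\frac sN}+\frac{\alpha}{\sqrt n}+\sqrt{\frac sn}\Big(\frac{\rho_\bullet}{\omega}\Big)^T\Big]
\le\mathcal R_\bullet(T,b)\le
\omega\sigma\Big[\sqrt{\frac sN}+\frac{\alpha}{\sqrt n}+\sqrt{\frac sn}\,(\omega\bar\rho)^T\Big].
$$

*The factor $\omega$ does not depend on $T$.*

**Remark 3.** For adaptive adversaries the two sides agree, up to a factor $\omega$ per round, whenever $\alpha\ge\sqrt{s/m}$. This is the regime in which the Byzantine error exceeds the sampling error. They also agree for every $m$ when $\alpha\ge\sqrt{sb/(nd)}$. For static adversaries the same holds if, in addition, $\alpha\ge1/\omega$.

Substituting into Theorem 2 gives the following count of rounds.

**Corollary 1.** *Fix $\alpha\in(0,1/8]$. Let $s\to\infty$ under Assumption B, with $m\ge s^2$, $d=s^{O(1)}$ and $Cd\log d\le b\le d(\log d)^{O(1)}$.*

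1. *If $n=s^{1+\gamma}$ for a fixed $\gamma>0$, then for each fixed $T$ and either adversary,*
$$\mathcal R_\bullet(T,b)=\frac{\sigma}{\sqrt n}\,s^{(1-\gamma T)_+/2+o(1)}.$$
*So $\lceil1/\gamma\rceil$ rounds are necessary and sufficient for error $\sigma n^{-1/2+o(1)}$.*
2. *If $n=s(\log s)^A$ for a large constant $A$, this error takes $\Theta(\log s/\log\log s)$ rounds.*
3. *If all workers are honest, one round achieves this error in both cases.*

## 4. Discussion

An honest system can accumulate many faint signals. A Byzantine minority can erase any signal that changes the law of each worker's messages by much less than $\alpha$. What matters is then how much a single worker can convey, and this is governed by its bandwidth and by what the server has already told it. Theorems 1 and 2 quantify these two effects.

Several points are not settled here. The bounds of Theorem 2 do not match outside the regimes of Remark 3, in particular for static adversaries with polynomially small $\alpha$. We have not optimized the logarithms or the exponent $C_0$. The upper bounds assume sub-Gaussian noise and a known $\alpha$. Finally, the server in Algorithm 1 searches over sparse vectors, so we make no claim about polynomial running time.

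## Appendix A. Definitions and Additional Notation

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $N^Cd^{-c}$ with $C,c$ independent of $C_0$. We choose $C_0$ last, so that each negligible bound below is at most $N^{-10}$. In the appendices, $\gamma$ denotes the standard Gaussian measure on $\mathbb R^n$.

In the lower bounds we fix the coins of the protocol; all estimates are uniform in them. The distribution and the adversary are drawn at random, and averaging yields a fixed bad choice. The transcript $\Pi$ lists all messages of the workers.

Let $W$ consist of the random parameter and $Z_0$. A *target strategy* for a worker generates its message in each round from $W$, the preceding rounds and an independent random seed. Given such strategies, $\mathbb Q$ is the law of $(W,\Pi)$ when all workers follow them. The law $\mathbb P^j$ is the same except that worker $j$ is honest.

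We write $P\preceq_{u,\delta}Q$ if $P(F)\le e^uQ(F)+\delta$ for all events $F$. For $u=0$ this means $\mathrm{TV}(P,Q)\le\delta$. The relation is preserved by mixing and by applying a common Markov kernel. A chain of $T$ such relations with $Tu\le1$ gives $\preceq_{Tu,\,eT\delta}$.

We use three classical inequalities. For a probability density $g$ with respect to $\gamma$, the logarithmic Sobolev and hypercontractive inequalities (Gross, 1975) state that

$$
\int g\log g\,d\gamma\le\frac12\int\|\nabla\log g\|^2g\,d\gamma,\qquad
\|\mathsf T_\mu g\|_{L^q(\gamma)}\le\|g\|_{L^{1+\mu^2(q-1)}(\gamma)}\quad(q\ge1),\tag{2}
$$

where $\mathsf T_\mu g(x)=\int g(\mu x+\sqrt{1-\mu^2}z)\,\gamma(dz)$. For martingale differences $D_i$ in a Hilbert space and $q\ge2$, Theorem 4.1 of Pinelis (1994) gives

$$
\Big\|\sum_iD_i\Big\|_{L^q}\le Cq\Big(\Big\|\big(\textstyle\sum_iE_{i-1}\|D_i\|^2\big)^{1/2}\Big\|_{L^q}+\big\|\max_i\|D_i\|\big\|_{L^q}\Big).\tag{3}
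$$

## Appendix B. Proofs of Main Results

**Proof Roadmap.** Section B.1 proves the upper bounds. Both lower bounds use Lemma 1: if each $\mathbb P^j$ is close to $\mathbb Q$, the adversary can make the whole transcript follow $\mathbb Q$. Section B.2 uses this to hide a sparse signal for all rounds. Section B.3 uses it to release a chain of correlations one link per round. Lemmas 1–5 are proved in Section B.4.

### B.1. Proof of the Upper Bounds

Put $e_t=\|\widehat\theta_t-\theta^\star\|$.

**Proposition 1.** *Let $e_0\le\sigma$ and $\epsilon,\varrho\le1/40$. Suppose that whenever $e_t\le\sigma$,*

$$
|\widehat g(v)-v^\top\Sigma(\theta^\star-\widehat\theta_t)|\le\epsilon\sigma+\varrho e_t,\qquad
|\widehat H(v,w)-v^\top\Sigma w|\le\varrho\|w\|
$$

*for all $v\in\mathcal U$ and all $2s$-sparse $w$. Then $e_T\le10\epsilon\sigma+(10\varrho)^Te_0$.*

*Proof.* At $\theta^\star$ the objective of the update is at most $\epsilon\sigma+2\varrho e_t$. At $\widehat\theta_{t+1}$, taking $v$ parallel to $\theta^\star-\widehat\theta_{t+1}$ shows that it is at least $e_{t+1}/2-\epsilon\sigma-\varrho(2e_t+e_{t+1})$. Hence $e_{t+1}\le5\epsilon\sigma+10\varrho e_t\le\sigma$. Now iterate. ∎

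*Proof of the upper bounds in Theorems 1 and 2.* The events below hold together with probability $1-O(1/d)$. They are uniform over sparse vectors, so the adversary's influence on $\widehat\theta_t$ is harmless.

Let $\widehat\Sigma_j=X_j^\top X_j/n$. Stack the matrices $\widehat\Sigma_j-\Sigma$, $0\le j\le m$, into $A\in\mathbb R^{(m+1)d\times d}$. Bernstein's inequality and a union bound over nets give

$$
|\tilde v^\top Aw|\le\varrho_0:=C\sqrt{s\log d/n}\tag{4}
$$

for all $2s$-sparse unit vectors $\tilde v$ and $w$. Likewise $\sup_{v\in\mathcal U}|v^\top X_0^\top\varepsilon_0|/n\le\sigma\varrho_0$. The basic inequality for least squares then gives $e_0\le C\sigma\varrho_0\le\sigma$. By (4), the local $\widehat H$ satisfies Proposition 1 with $\varrho=\varrho_0$.

If a value of $\epsilon$ below exceeds $\varrho_0$, the server returns $\widehat\theta_0$, which already meets the claimed bound. So we may assume $\epsilon\le\varrho_0$. Write

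$$\eta(r)=\frac{\alpha+\sqrt{s/m}}{\sqrt r},\qquad g_j=\widehat\Sigma_j(\theta^\star-\widehat\theta_t)+X_j^\top\varepsilon_j/n .$$

*Option I.* Apply Lemma 5 to the forms $v^\top(xx^\top-\Sigma)w$ and $\varepsilon\langle v,x\rangle$. This gives $\epsilon=\omega\eta(n)$.

*Option II.* For all $j$ we have $\|X_j\|_{\rm op}\le C\sqrt d$ and $\|\varepsilon_j\|\le C\sigma\sqrt n$. By (4), $\|X_jw\|\le C\sqrt n$ on $\mathcal U$. Therefore $\|\widehat\Sigma_jw\|\le C\sqrt{d/n}$ and $\|X_j^\top\varepsilon_j\|/n\le C\sigma\sqrt{d/n}$. For a row $R$ of $R_j$ and a unit $v$, the variable $\langle R,v\rangle\langle R,z\rangle-\langle v,z\rangle$ is centered with $\psi_1$ norm at most $C\|z\|$. Applying Lemma 5 again, conditionally on the data, gives $\epsilon=\omega\{\eta(n)+\sqrt{d/n}\,\eta(r)\}$.

*Option III, static adversary.* We claim $\epsilon=\omega\sqrt{s/n}\,(\alpha+\sqrt{d/(rm)})$ and $\varrho=3\varrho_0$, for $r\le d$. Since $\epsilon\le\varrho_0$, we may assume that $m'$ exceeds a large multiple of $\log d$. By Chernoff's bound, no team has more Byzantine members than the number trimmed, which is at most $m'/3$. By Lemma 5, the error in coordinate $a$ is at most

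$$\omega\sigma\,\frac{\alpha+m'^{-1/2}}{\sqrt n}+3\max_j\big|[(\widehat\Sigma_j-\Sigma)(\theta^\star-\widehat\theta_t)]_a\big|.$$

Multiply by $|v_a|$, sum over $a$, and use (4). This proves the claim.

*Counting bits.* All honest transmitted numbers are at most $d^C$, in units of $\sigma$ for gradients. Since $\epsilon,\varrho\ge1/d$, rounding each to $C\log d$ bits changes only constants.

For Theorem 1, use the local $\widehat H$, $T=\lceil\log d\rceil$ and $r=\min\{d,\lfloor B/(C\log^2d)\rfloor\}$. Option II gives the adaptive bound. The better of Options II and III gives the static bound.

For Theorem 2, use Option I and $r'=\min\{n,\lfloor b/(Cd\log d)\rfloor\}$. By Lemma 5, the pooled $\widehat H$ has $\varrho=\omega\eta(r')$ whenever this is below one. Choose the form with the smaller $\varrho$. If $r'<n$, then $\varrho\le\omega\bar\rho$. If $r'=n$, then $(10\varrho)^Te_0\le\omega\sigma\eta(n)$, which is absorbed by the first two terms. ∎

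### B.2. Proof of the Lower Bounds in Theorem 1

**Step 1: the instance.** Let $k\le s$, $\epsilon\le1/20$ and $\mu=c\epsilon/\sqrt{n\log d}$. Draw *pointers* $a_1,\dots,a_k$ independently and uniformly from $[d]$, and let $S$ be the set they form. Take

$$y=\sigma\zeta,\qquad x=\mu\zeta\mathbf 1_S+N(0,I_d),\qquad\zeta\sim N(0,1).$$

Then $\theta^\star=\sigma\mu\mathbf 1_S/(1+\mu^2|S|)$, and Assumption A holds.

The pointers are distinct except with negligible probability. In that case, thresholding an estimate with error at most $\sigma\mu\sqrt k/8$ yields a list of at most $2k$ coordinates containing at least $3k/4$ pointers. Suppose we show that every list of size at most $2k$ computed by the server contains each given pointer with probability at most $1/4$. Markov's inequality then gives

$$
\mathcal R\ge c\,\sigma\epsilon\sqrt{k/(n\log d)}.\tag{5}
$$

Given a machine's vector $\zeta\in\mathbb R^n$, its columns $x_a\in\mathbb R^n$ are independent. For $a\in S$ the density with respect to $\gamma$ is $\exp(\mu\langle\zeta,x_a\rangle-\mu^2\|\zeta\|^2/2)$. Clip this function to $[1-\epsilon/2,1+\epsilon/2]$ and subtract its mean, obtaining $\phi_\zeta$ with $|\phi_\zeta|\le\epsilon$. Replace the density by $1+\phi_\zeta$. When $\|\zeta\|^2\le4n$, a Gaussian tail bound shows that this changes the law of a column by at most $1/d$. The total change is negligible, so we work in the modified model.

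Given $S$ and $\zeta$, the vector $\varphi=(\phi_\zeta(x_a)\mathbf 1\{a\notin S\})_{a\in[d]}$ has independent centered entries bounded by $\epsilon$. By Hoeffding's lemma it satisfies the hypothesis of Lemma 2, also when $S$ is random. Adding $a$ to $S$ multiplies the density of the machine's data by $1+\varphi_a$.

**Step 2: the sampling term.** This step is a standard argument in the style of Shamir (2014) and Braverman et al. (2016). Let all workers be honest. Fix all pointers but one and delete that one. Let $P$ be the resulting law of $(Z_0,\Pi)$, and let $P^a$ be the law when $a$ is added.

The worker data consistent with $(Z_0,\Pi)$ form a product set $A_1\times\dots\times A_m$. Hence

$$\frac{dP^a}{dP}=\prod_{j=0}^m(1+c_{ja}),\qquad c_{ja}=E[\varphi^j_a\mid Z_0,\Pi].$$

With the other machines' data fixed, $A_j$ is the realized cell of a partition into at most $2^B$ sets. Lemma 2 and the bound $|c_{ja}|\le\epsilon$ give $d^{-1}\sum_aEc_{ja}^2\le2\epsilon^2/\Delta$ for $j\ge1$. Since $Ec_{ja}=0$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

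$$\frac1d\sum_a\mathrm{KL}(P\,\|\,P^a)\le\epsilon^2(1+2m/\Delta).$$

Take $k=s$ and $\epsilon=(1+2m/\Delta)^{-1/2}/20$. By Pinsker's inequality the list contains the pointer with probability at most $2k/d+1/20$. So (5) gives the lower bound $\sigma\min\{\sqrt s,\sqrt{s\Delta/m}\}/(\omega\sqrt n)$.

**Step 3: one worker's messages.** Assume $\alpha>0$, so that $\alpha\ge1/m$. Replace the law of the pointers given $Z_0$ by independent draws from

$$\pi_a\propto1+\phi_{\zeta^0}(x^0_a),\qquad\pi_a\le2/d .$$

The two laws agree conditionally on the pointers being distinct, so the change is negligible. The target strategy is to act honestly on a fresh dataset generated from fresh pointers drawn from $\pi$. Under $\mathbb Q$ the transcript is independent of the true pointers given $Z_0$. The list then contains a given pointer with probability at most $4k/d$.

To compare $\mathbb P^j$ with $\mathbb Q$, fix $Z_0$ and the other workers' seeds. The transcript is determined by the cell $A$ containing $Z_j$ in a partition into at most $2^B$ sets. Thus

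$$\frac{d\mathbb P^j}{d\mathbb Q}=\prod_{i=1}^kr_i(a_i),\qquad r_i(a)=\frac{P(A\mid a_{<i},a_i=a)}{P(A\mid a_{<i})}.$$

Let $P^{-i}$ be the law given $a_{<i}$ with pointer $i$ deleted, and put $c_a=E^{-i}[\varphi_a\mid A]$. The numerator above equals $P^{-i}(A)(1+c_a)$, so $r_i(a)=(1+c_a)/(1+\sum_{a'}\pi_{a'}c_{a'})$. It follows that $|r_i-1|\le3\epsilon$. By Lemma 2,

$$\sum_a\pi_a(r_i(a)-1)^2\le C\epsilon^2\min\Big\{1,\ \frac1d\log\frac{2}{P(A\mid a_{<i})}\Big\}.$$

Under $\mathbb P^j$ we have $P(A\mid a_{<i})\ge2^{-B}/d$ for all $i$, except with probability $k/d$. Stop the sum $\sum_i\log r_i(a_i)$ before the first failure. Given $(A,a_{<i})$, the pointer $a_i$ has law $\pi_ar_i(a)$. So each remaining term is bounded by $C\epsilon$, and its conditional mean and second moment lie in $[0,C\epsilon^2/\Delta]$.

Let $V=k\epsilon^2/\Delta\le1$. The stopped sum has $L^2$ norm at most $C\sqrt V$. By (3) with $q=\log d$, it exceeds $u=C(\sqrt V+\epsilon)\log d$ with probability at most $1/d$. Therefore

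$$\mathrm{TV}(\mathbb P^j,\mathbb Q)\le C\sqrt V+\mathrm{negl},\qquad\mathbb P^j\preceq_{u,\mathrm{negl}}\mathbb Q .$$

**Step 4: the attacks.** For an adaptive adversary, take $k=s$ and $\epsilon=\min\{1,\alpha\sqrt{\Delta/s}\}/\omega$, and apply Lemma 1(a). For a static adversary, take $k=\lfloor\min\{s,\Delta\}\rfloor$ and $\epsilon=\alpha/\omega$, and apply Lemma 1(b). In both cases the list contains a given pointer with probability at most $1/5+\mathrm{negl}$. Then (5) gives the two terms in $\alpha$. Together with Step 2, this proves Theorem 1. ∎

### B.3. Proof of the Lower Bounds in Theorem 2

The first two terms follow from Theorem 1 with $B=Tb\ge d$. The third term in the bracket is at most $(\alpha/\sqrt n)\sqrt{sd/b}\,e^{-(T-1)}$. We may therefore assume $\alpha\ge1/m$, $b<sd$ and $T<1+\frac12\log s$. In particular $L:=T+1\le\min\{s,\log d\}$.

**Proof Sketch.** The response is correlated with a hidden sparse direction $v_1$, which is correlated with $v_2$, and so on. This combines the tridiagonal quadratics used by Arjevani and Shamir (2015) with pointer chasing (Nisan and Wigderson, 1993). A worker that has not been told $v_l$ can say little about its data in that direction. Its messages then barely depend on the link from $v_l$ to $v_{l+1}$, and the adversary erases that link for one more round.

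**The instance.** Let $k=\lfloor s/L\rfloor$, $D=\lfloor d/(kL)\rfloor$ and $p=kD\ge d/(2L)$. Arrange $Lp$ coordinates in $L$ layers, each made of $k$ blocks of size $D$. The remaining coordinates are independent standard normals. Layer $l$ has uniform pointers $a^l\in[D]^k$, one in each block. Let $v_l\in\mathbb R^p$ equal $k^{-1/2}$ at these positions and zero elsewhere. Set

$$\lambda_1=c\sqrt{k/(n\log d)},\qquad\lambda_2=\dots=\lambda_L=\lambda:=\rho_\bullet/\omega .$$

Here $\omega$ is large enough that $\lambda\le\lambda_1$, and is fixed at the end. Note that $\lambda\ge N^{-C}$.

Machine $j$ has a vector $\zeta_0^j\in\mathbb R^n$ and matrices $U^j_l,V^j_l,G^j_l\in\mathbb R^{n\times p}$. Put

$$y_j=\sigma\zeta^j_0,\qquad\text{layer }l\text{ of }X_j=(U^j_l+V^j_l+G^j_l)/\sqrt3,\qquad\zeta^j_l=U^j_lv_l .$$

Under $P_0$ all entries of $\zeta_0^j,U_l^j,V_l^j,G_l^j$ are independent standard normals, independent of the pointers.

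Let $\Lambda_\mu(\eta,x)$ be the density of $N(\mu x,(1-\mu^2)I_n)$ with respect to $\gamma$, evaluated at $\eta$. *Switching on link $l$* at machine $j$ means multiplying the density by $\Lambda_{\lambda_l}(\zeta^j_{l-1},V^j_lv_l)$. This gives the two vectors correlation $\lambda_l$ in each row and preserves the marginal law of each matrix. Different links involve disjoint Gaussian variables. Let $P_l$ be the law with links $1,\dots,l$ on, and let $E_l$ be its expectation. The true law is $P_L$.

Under $P_L$, given the pointers, the observations are i.i.d. Gaussian with

$$\Sigma=I+\frac\lambda3\sum_{l<L}(v_lv_{l+1}^\top+v_{l+1}v_l^\top),\qquad E[xy]=\frac{\sigma\lambda_1}{\sqrt3}v_1 .$$

So $\theta^\star=\Sigma^{-1}E[xy]=\sum_l\vartheta_lv_l$ is $s$-sparse, and Assumption A holds. On the span of the $v_l$, the matrix $\Sigma$ is tridiagonal with determinant at most one. Cramer's rule gives

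$$|\vartheta_L|\ge\frac{\sigma\lambda_1}{\sqrt3}\Big(\frac\lambda3\Big)^T.\tag{6}$$

**Switching on one pointer at a time.** Consider link $l$. Write $\mu=\lambda_l/\sqrt k$ and $a=a^l$, and let $x^j_{i,a'}$ be column $a'$ in block $i$ of $V^j_l$. Define

$$
\mu_i=\frac{\mu}{\sqrt{1-(i-1)\mu^2}},\qquad
\eta_{ij}=\frac{\zeta^j_{l-1}-\mu\sum_{i'<i}x^j_{i',a_{i'}}}{\sqrt{1-(i-1)\mu^2}},\qquad
\Lambda_{ij}=\Lambda_{\mu_i}(\eta_{ij},x^j_{i,a_i}).
$$

Then $\mu_i^2\le2\mu^2$. We use two facts.

**(F1)** As a function of $\zeta^j_{l-1}$, the product $\prod_{i'<i}\Lambda_{i'j}$ is the density under which $\eta_{ij}\sim\gamma$. The full product $\prod_{i\le k}\Lambda_{ij}$ is the density of the link. Both statements follow by telescoping the densities of $N(\mu\sum_{i'\le i}x^j_{i',a_{i'}},(1-i\mu^2)I)$.

**(F2)** $\iint\Lambda_{\mu_i}\mathbf 1\{\Lambda_{\mu_i}>2\}\,d\gamma\,d\gamma\le1/d$. Indeed, take $\eta=\mu_ix+\sqrt{1-\mu_i^2}\,z$ with independent $x,z\sim\gamma$. Then $\log\Lambda_{\mu_i}\le\mu_i^2(n+\|x\|^2)+\mu_i|\langle x,z\rangle|$. Bernstein's inequality gives the claim when the constant in $\lambda_1$ is small.

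Write $\bar\Lambda=\min\{\Lambda,2\}$. Let $\mathcal C$ be the class of functions $x\mapsto\int\bar\Lambda_{\mu'}(\eta,x)\,\nu(d\eta)$, over $\mu'\in[0,1)$ and probability measures $\nu$. Each $r\in\mathcal C$ satisfies $0\le r\le2$ and $\int r\,d\gamma\le1$.

For an integer $K\ge0$, put

$$\tau_K=8\lambda\sqrt{(K+3\log d)(\log d)/k},\qquad u_K=2\sqrt k\,\tau_K\log d,\qquad q_K=1/(\sqrt k\,\tau_K).$$

If $u_K\le1$, then $K\le d$ and $2\le q_K\le1/\tau_K\le N^C$. Let $\chi_K$ equal $1$ below $1+\tau_K$, equal $0$ above $1+2\tau_K$, and be linear in between. Our *test functions* on $[0,2]^2$ are

$$r_0r_1,\qquad r_0r_1\chi_K(r_1),\qquad r_0r_1^{q_K}\chi_K(r_1)\qquad(u_K\le1).$$

They are bounded by $C$ and are $N^C$-Lipschitz.

The next three propositions concern the server and one worker, labeled $1$. Call $V_l=(V_l^0,V_l^1)$ *regular* if, for all blocks $i$, all test functions $\Phi$ and all $r_0,r_1\in\mathcal C$,

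$$\Big|\frac1D\sum_{a'}\Phi\big(r_0(x^0_{i,a'}),r_1(x^1_{i,a'})\big)-\iint\Phi\big(r_0(x),r_1(x')\big)\,\gamma(dx)\gamma(dx')\Big|\le\delta_0 .$$

By Lemma 4 and a union bound, there is a negligible $\delta_0$ for which regularity fails with negligible probability. Let $\mathcal E_l$ be the event that $V_l$ is regular and that all factors $\Lambda_{i0},\Lambda_{i1}$ of link $l$ are at most $2$. By (F1) and (F2), $P_l(\mathcal E_l^c)$ is negligible.

**Proposition 2.** *The laws of $(a^{<l},Z_0)$ under $P_l$ and $P_{l-1}$ are negligibly close. Under $P_l$, a guess in $[D]^k$ computed from $(a^{<l},Z_0)$ matches $a^l$ in some block only with negligible probability.*

Now fix $l\le T$. Let $M$ be any function of $(a^{<l},Z_0,Z_1)$ with at most $2^{Tb}$ values, and put $\kappa=Tb/p$. Then $1\le\kappa\le\omega b/d$. Let $\mathcal F$ be generated by $a^{\le l}$, $M$, and all the underlying Gaussian variables except $(U^1_l,G^1_l)$. Let $f$ be the conditional density of $\zeta=\zeta^1_l$ given $\mathcal F$ under $P_l$, with respect to $\gamma$. Put $K=\lceil\max\{0,\log f(\zeta)\}\rceil$.

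**Proposition 3.** *We have $P_l(\mathcal E_l,\,K>x)\le C\kappa/x$ for all $x>0$. Moreover, $P_l\big(K>C(\kappa+n/k)\log^2d\big)$ is negligible.*

**Proposition 4.** *Let $\mathbb P^{\rm on}$ be the law of $(a^{\le l+1},Z_0,M)$ under $P_{l+1}$. Let $\mathbb P^{\rm off}$ be its law when link $l+1$ is switched off at the worker only. Then:*

*(a) $\mathrm{TV}(\mathbb P^{\rm on},\mathbb P^{\rm off})\le C\lambda\sqrt\kappa\log^2d+\mathrm{negl}$.*

*(b) $\mathbb P^{\rm on}\preceq_{u,\mathrm{negl}}\mathbb P^{\rm off}$ for $u=C\lambda\sqrt{\kappa+n/k}\,\log^3d$, provided $u\le1$.*

*Proof of Proposition 2.* Suppose $V_l$ is regular. Draw the pointers of layer $l$ in order, choosing $a'$ in block $i$ with probability

$$\frac{\bar\Lambda_{\mu_i}(\eta_{i0},x^0_{i,a'})\,\bar\Lambda_{\mu_i}(\eta_{i1},x^1_{i,a'})}{(1+\delta_0)D}\le\frac4D .\tag{7}$$

By regularity these probabilities sum to at most one. Kill the process with the remaining probability, and let $\mathsf E$ denote expectation over it. On $\mathcal E_l$ the density of link $l$ equals $\prod_i\bar\Lambda_{i0}\bar\Lambda_{i1}$. So for every nonnegative random variable $\Psi$,

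$$E_l[\mathbf 1_{\mathcal E_l}\Psi]\le(1+\delta_0)^k\,E_{l-1}\big[\mathbf 1\{V_l\text{ regular}\}\,\mathsf E[\Psi\,\mathbf 1\{\text{not killed}\}]\big].\tag{8}$$

Indicators of events not involving $a^l$ give the first claim. The second follows because the process matches a fixed guess in some block with probability at most $4k/D$. ∎

*Proof of Proposition 3.* We bound a score by the number of bits sent, in the spirit of Barnes et al. (2020). Write $U=U^1_l$ and $G=G^1_l$. Let $O$ collect $a^{<l}$ and all the other Gaussian variables. Under both $P_l$ and $P_{l-1}$, the pair $(U,G)$ is standard Gaussian and independent of $(O,a^l)$. Given $O$, the message $M$ depends only on $U+G$.

Differentiating the Gaussian convolution shows that the density of $U$ given $\mathcal F$, relative to the standard Gaussian, has logarithmic gradient

$$\xi=E[G\mid U,O,M]\in\mathbb R^{n\times p}.$$

This function is the same under both laws and does not involve $a^l$. Projecting on $v_l$ gives $\nabla\log f(\zeta)=E_l[\xi v_l\mid\zeta,\mathcal F]$.

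Let $2\le q\le\log d$. Under $P_{l-1}$ we have three bounds.

1. Lemma 2, applied given $(U,O)$, shows that $\|\xi\|$ has $L^q$ norm at most $C\sqrt{Tb}$.
2. By Jensen's inequality, the largest column norm of $\xi$ has $L^q$ norm at most that of $G$, which is at most $C\sqrt n$.
3. Let $S_i(\xi)=\sup_{r_0,r_1\in\mathcal C}\|D^{-1}\sum_{a'}r_0(x^0_{i,a'})r_1(x^1_{i,a'})\xi_{i,a'}\|$. This is a convex function determined by $O$, so $\|S_i(\xi)\|_{L^q}\le\|S_i(G)\|_{L^q}$. Lemma 4 and Gaussian concentration, applied to each row, bound the latter by $Cn\sqrt{n/D}$. This is negligible.

Fix $\xi$ and run the process (7). If it is not killed, then $\sqrt k\,\xi v_l=\sum_i\xi_{i,a_i}$. Set the summands to zero from the killing time on. The conditional mean of the $i$th summand has norm at most $S_i(\xi)$. The conditional second moments sum to at most $4\|\xi\|^2/D$. Apply martingale orthogonality for $q=2$, and (3) for $q=\log d$. With (8), this yields, under $P_l$,

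$$\|\mathbf 1_{\mathcal E_l}\,\xi v_l\|_{L^2}\le C\sqrt\kappa,\qquad\|\mathbf 1_{\mathcal E_l}\,\xi v_l\|_{L^{\log d}}\le C\sqrt{\kappa+n/k}\,\log d .$$

Since $\mathcal E_l\in\mathcal F$, the same bounds hold for $\mathbf 1_{\mathcal E_l}\nabla\log f(\zeta)$. Apply Lemma 3 given $\mathcal F$ and take expectations. ∎

*Proof of Proposition 4.* Work under $P_l$. The symbols $a_i,\mu_i,\eta_{ij},\Lambda_{ij},x^j_{i,a'}$ now refer to link $l+1$. Let $\mathcal G$ be generated by $\mathcal F$ and $K$. The pointers $a=a^{l+1}$ are uniform and independent of $(\mathcal G,\zeta)$. We show that each pointer has a small effect and that the $k$ effects add in squares, as in the composition theorem of Dwork et al. (2010).

Abbreviate $\tau=\tau_K$. Let $\Omega\in\mathcal G$ be the event that $V_{l+1}$ is regular, $u_K\le1$, and the realized value of $K$ has conditional probability at least $d^{-2}$ given $\mathcal F$. Then $P_l(\Omega)\ge P_l(u_K\le1)-\mathrm{negl}$. On $\Omega$, the density of $\zeta$ given $\mathcal G$ is at most $d^2e^K$.

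For $j=0,1$ put

$$h_{ij}=E_l\Big[\prod_{i'\le i}\bar\Lambda_{i'j}\,\Big|\,\mathcal G,a\Big],\qquad h_{0j}=1.$$

For $j=0$ the product is already measurable. We have

$$\frac{h_{ij}}{h_{i-1,j}}=r_{ij}(x^j_{i,a_i}),\qquad r_{ij}=\int\bar\Lambda_{\mu_i}(\eta,\cdot)\,\nu_{ij}(d\eta)\in\mathcal C .$$

Here $\nu_{ij}$ is the conditional law of $\eta_{ij}$ after tilting by $\prod_{i'<i}\bar\Lambda_{i'j}/h_{i-1,j}$. It is determined by $(\mathcal G,a_{<i})$.

On $\Omega\cap\{h_{i-1,1}\ge1/d\}$, fact (F1) shows that $\nu_{i1}$ has a density $g\le d^3e^K$. Also $r_{i1}\le\mathsf T_{\mu_i}g$. Since $\|g\|_{L^{1+z}}\le\|g\|_\infty^{z}$, hypercontractivity gives, for all $q\ge1$,

$$\int r_{i1}^q\,d\gamma\le(d^3e^K)^{\mu_i^2q^2}\le\exp\Big(\frac{q^2\tau^2}{32\log d}\Big).\tag{9}$$

Taking $q=1+4(\log d)/\tau$ yields

$$\int r_{i1}\mathbf 1\{r_{i1}>1+\tau\}\,d\gamma\le(1+\tau)^{1-q}\,d\le1/d .\tag{10}$$

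Define $w_0=\mathbf 1_\Omega$ and

$$w_i=w_{i-1}\,\mathbf 1\{h_{i-1,1}\ge1/d\}\;r_{i0}\,r_{i1}\,\chi_K(r_{i1}),$$

where $r_{ij}$ is evaluated at $x^j_{i,a_i}$. Then $w_i\le h_{i0}h_{i1}$. By regularity, $E_l[w_k\mid\mathcal G]\le(1+\delta_0)^k\le2$.

*Little mass is lost.* By (F1) and (F2),

$$E_l\Big[h_{i-1,0}h_{i-1,1}\Big(1-\int r_{ij}\,d\gamma\Big)\Big]\le\frac1d,\qquad E_l\big[h_{i-1,0}h_{i-1,1}\mathbf 1\{h_{i-1,1}<1/d\}\big]\le\frac1d .$$

Average over $a_i$, using regularity for the second test function and then (10). This gives $E_lw_i\ge E_lw_{i-1}-\delta_0-4/d$. Hence $E_lw_k\ge P_l(\Omega)-\mathrm{negl}$.

*The worker's likelihood ratio stays small.* Average over $a_k,\dots,a_1$ in turn, using regularity for the third test function and (9) with $q=q_K$. We get

$$E_l[w_k\,h_{k1}^{q_K-1}\mid\mathcal G]\le(e^{1/k}+\delta_0)^k\le C .$$

We have $(q_K-1)u_K\ge\log d$. By Markov's inequality, $w:=w_k\mathbf 1\{h_{k1}\le e^{u_K}\}$ satisfies

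$$E_lw\ge P_l(u_K\le1)-\mathrm{negl}.$$

*Conclusion.* It suffices to compare the two laws on $(\mathcal G,a)$. With respect to $P_l$, the "on" law has density at least $h_{k0}h_{k1}\ge w$. The "off" law has density at least $h_{k0}\ge e^{-u_K}w$. Their total variation distance is therefore at most

$$1-E_l[we^{-u_K}]\le2E_l\min\{u_K,1\}+\mathrm{negl}.$$

Proposition 3 gives $E_l[\mathbf 1_{\mathcal E_l}\sqrt K]\le C\sqrt\kappa$, which proves (a).

For (b), Proposition 3 shows that $u_K\le u$ outside a negligible event. So $w\mathbf 1\{u_K\le u\}$ has mass $1-\mathrm{negl}$. It lies below the "on" density and below $e^u$ times the "off" density. ∎

*Proof of the lower bounds in Theorem 2.* Consider an honest worker whose data follow $P_l$ given the pointers, and who receives the actual broadcasts. Let $\mathsf K^l_t$ be the law of its message in round $t$ given its earlier messages. This kernel involves the pointers only through $a^{\le l}$. The laws $P_l$ are mutually absolutely continuous, so all these kernels are defined on the same histories.

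The target strategy is to use $\mathsf K^t_t$ in round $t$. Under $\mathbb Q$ the output is then a function of $(a^{\le T},Z_0)$ and independent seeds. In each block of layer $L$, guess the coordinate where $|\widehat\theta|$ is largest. By Proposition 2 all these guesses are wrong, except with negligible probability. Each wrong guess contributes at least $\vartheta_L^2/(2k)$ to the squared error. Hence

$$\mathbb Q\big(\|\widehat\theta-\theta^\star\|\ge|\vartheta_L|/\sqrt2\big)\ge1-\mathrm{negl}.\tag{11}$$

Fix a worker $j$. Let $\mathbb Q_l$ be the law of $(W,\Pi)$ when this worker uses $\mathsf K_t^{\max\{t,l\}}$ and the others use their target strategies. Then $\mathbb Q_1=\mathbb Q$ and $\mathbb Q_L=\mathbb P^j$.

The laws $\mathbb Q_l$ and $\mathbb Q_{l+1}$ use the same kernels after round $l$. Up to that round, worker $j$ acts honestly on data from $P_l$ and $P_{l+1}$, respectively. Fix the other workers' seeds. Their messages before round $l$ involve the pointers only through $a^{<l}$. So the first $l$ messages of worker $j$ form a function $M$ of $(a^{<l},Z_0,Z_j)$ with at most $2^{Tb}$ values.

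In both cases the law of $M$ given $W$ depends only on $(a^{\le l+1},Z_0)$. The rest of $(W,\Pi)$ is generated from $(a^{\le l+1},Z_0,M)$ by a common kernel. By Proposition 2, we may replace the law of $(a^{\le l+1},Z_0)$ under $P_L$ by its law under $P_{l+1}$ at negligible cost. Proposition 4 therefore applies to the pair $(\mathbb Q_{l+1},\mathbb Q_l)$. Chaining over $l=1,\dots,T$ gives

$$\mathrm{TV}(\mathbb P^j,\mathbb Q)\le C\lambda\sqrt{b/d}\,\log^4d+\mathrm{negl},$$

$$\mathbb P^j\preceq_{u,\mathrm{negl}}\mathbb Q\quad\text{for }u=C\lambda\sqrt{b/d+n/s}\,\log^5d,\ \text{ provided }u\le1.$$

With $\lambda=\rho_{\rm ad}/\log^6d$, Lemma 1(a) applies. With $\lambda=\rho_{\rm st}/\log^6d$, Lemma 1(b) applies. In each case the event in (11) has probability at least $4/5-\mathrm{negl}$ under the attack. Inequality (6) completes the proof. ∎

### B.4. Technical Lemmas

The first lemma extends the one-round coupling attacks of Cheu et al. (2021) and Acharya et al. (2021) to interactive protocols. Its bounds do not depend on the number of rounds.

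**Lemma 1.** *Suppose $\mathbb P^j\preceq_{u,\delta}\mathbb Q$ for all $j$. The law of $(W,\Pi)$ can be brought within total variation distance $1/5$ of $\mathbb Q$:*

*(a) by an adaptive adversary, if $u=0$, $\delta\le1$ and $\delta\log(e/\delta)\le\alpha/5$;*

*(b) by a static adversary with a random set, if $u\le\alpha/20$ and $\delta\le\alpha/(400m)$.*

*Proof.* Condition on $W$. For a partial transcript $\pi$, let $p_j(\pi)$ be the probability that an honest worker $j$ sends its part of $\pi$ when fed the corresponding broadcasts. Define $q_j(\pi)$ in the same way for the target strategy. Let $\psi_j(\pi)\le1$ be the minimum of $q_j/p_j$ over the prefixes of $\pi$, including the empty one, where the ratio is $+\infty$ if $p_j=0$. Put $H_j=p_j\psi_j\le q_j$.

Ignore the budget for now. Draw independent uniform variables $z_j\in[0,1]$. Take over worker $j$ the first time its honest message would make $\psi_j<z_j$. From that round on, choose its message with probability proportional to the value of $q_j-H_j$ at the extended transcript.

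We claim that the probability of seeing $\pi$ with corrupted set $\mathcal B$ is

$$\prod_{j\notin\mathcal B}H_j(\pi)\prod_{j\in\mathcal B}(q_j-H_j)(\pi).$$

The factor for an uncorrupted worker is immediate. For the other factor, use induction, and let $\pi'$ range over the next messages of worker $j$. The mass corrupted earlier is $(q_j-H_j)(\pi)$. The newly corrupted mass is $H_j(\pi)-\sum_{\pi'}H_j(\pi')$. Their sum is $\sum_{\pi'}(q_j-H_j)(\pi')$, which the rule distributes as claimed.

Summing over $\mathcal B$ shows that $(W,\Pi)\sim\mathbb Q$. Similarly, the probability that $z_j\le x$ and worker $j$ is never corrupted is $E_{\mathbb P^j}\min\{\psi_j,x\}$. Hence, for $x\le1$,

$$P(j\text{ corrupted},\ z_j\le x)=E_{\mathbb P^j}(x-\psi_j)_+ .$$

Splitting by the first round in which $q_j/p_j<x$ gives $\mathbb Q(\psi_j<x)\le x\,\mathbb P^j(\psi_j<x)$. So $\mathbb P^j(\psi_j<x)\le\delta/(1-xe^u)$ whenever $xe^u<1$.

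For (a), each worker is corrupted with probability at most $\int_0^1\min\{1,\delta/(1-x)\}\,dx=\delta\log(e/\delta)$. By Markov's inequality the budget is exceeded with probability at most $1/5$.

For (b), take $x=1-\alpha/10$ and choose the set $\{j:z_j>x\}$ in advance. It has more than $\alpha m$ members with probability at most $1/10$. The attack needs a worker outside it with probability at most $40m\delta/\alpha\le1/10$.

In both cases the adversary abandons the attack when it becomes infeasible. ∎

**Lemma 2.** *If $Ee^{\langle z,\varphi\rangle}\le e^{\epsilon^2\|z\|^2/2}$ for all $z$, then $\|E[\varphi\mid A]\|^2\le2\epsilon^2\log(1/P(A))$ for every event $A$. If $A$ is the realized cell of a partition into at most $2^B$ sets, then $\log(1/P(A))$ has mean at most $B$ and exceeds $B\log2+x$ with probability at most $e^{-x}$.*

*Proof.* Jensen's inequality gives $\langle z,E[\varphi\mid A]\rangle\le\epsilon^2\|z\|^2/2+\log(1/P(A))$. Optimize over $z$. The mean is an entropy, hence at most $B\log2$. The tail bound follows by summing the probabilities of the small cells. ∎

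**Lemma 3.** *Let $\nu=f\gamma$ be a probability measure with $f$ smooth and positive. For $q\ge2$ and $x\ge2q$,*

$$\nu(\log f\ge x)\le(2/\sqrt x)^q\int\|\nabla\log f\|^q\,d\nu .$$

*Proof.* Let $\chi(t)=\min\{1,(2t/x-1)_+\}$, $g=f\,\chi(\log f)^q$ and $z=\int g\,d\gamma$. Then $z\ge\nu(\log f\ge x)$, and we may assume $z>0$.

The density $g/z$ is supported on $\{f\ge e^{x/2}\}$, which has $\gamma$-measure at most $e^{-x/2}$. Its relative entropy is thus at least $x/2$. By (2) and Jensen's inequality,

$$x^{q/2}z\le\int\|\nabla\log g\|^qg\,d\gamma=\int\|\nabla\log f\|^q(\chi+q\chi')^q\,d\nu .$$

Finally, $\chi+q\chi'\le2$. ∎

**Lemma 4.** *Let $\Phi$ be bounded by $H$ and $H$-Lipschitz on $[0,2]^2$. Write $\Phi_a=\Phi(r_0(x^0_a),r_1(x^1_a))$. For any points $x^0_a,x^1_a\in\mathbb R^n$ and independent standard normals $g_a$,*

$$E\sup_{r_0,r_1\in\mathcal C}\Big|\frac1D\sum_{a\le D}g_a\Phi_a\Big|\le CH\sqrt{n/D}.$$

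*If the points are independent with law $\gamma$, then with probability at least $1-e^{-n}$,*

$$\sup_{r_0,r_1\in\mathcal C}\Big|\frac1D\sum_{a\le D}(\Phi_a-E\Phi_a)\Big|\le CH\sqrt{n/D}.$$

*Proof.* Each function $\log\Lambda_\mu(\eta,\cdot)$ lies in the span of $1,x_1,\dots,x_n,\|x\|^2$. A monotone transform of a $k'$-dimensional function space is a VC-subgraph class of index at most $k'+2$. If it is uniformly bounded, its $L^2$ covering numbers at scale $\epsilon$ are at most $(C/\epsilon)^{Ck'}$ under every probability measure (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

Dudley's entropy integral now gives $E\sup_r|\sum_ag_ar(x_a)|\le C\sqrt{nD}$ over the functions $\bar\Lambda_\mu(\eta,\cdot)$. Taking mixtures does not increase the supremum, so the bound holds over $\mathcal C$.

The process $\sum_ag_a\Phi_a$ has smaller increments than $H\sum_a\{g_a'r_0(x^0_a)+g_a''r_1(x^1_a)\}$, where $g',g''$ are independent standard normal vectors. The Sudakov–Fernique inequality gives the first claim; the absolute value costs a factor $2$ and an additive $H/\sqrt D$. The second claim follows from the first by symmetrization and the bounded differences inequality. ∎

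**Lemma 5.** *Let $m\le d$ and $\beta\le1/3$, with $\beta m$ an integer. Let $J$ range over the subsets of $[m]$ of size $(1-2\beta)m$.*

*(a) If $z_j'=z_j$ for all but $\beta m$ indices, then $|\operatorname{trmean}_\beta\{z_j'\}|\le\max_J\big||J|^{-1}\sum_{j\in J}z_j\big|$.*

*(b) Let $F_{ji}$, for $j\in[m]$ and $i\in[r]$, be independent centered bilinear or linear forms with $\psi_1$ norm at most $1$ at arguments in $\mathcal U$. Put $\eta=(\beta+\sqrt{s/m})/\sqrt r$. With probability at least $1-d^{-2}$, uniformly over $J$ and over arguments in $\mathcal U$,*

$$\Big|\frac1{r|J|}\sum_{j\in J}\sum_{i\le r}F_{ji}\Big|\le C(\eta+\eta^2)\log d .$$

*For scalar variables the same holds with $s=1$.*

*Proof.* For (a), the $i$th order statistic of $z'$ lies between the order statistics of $z$ of ranks $i-\beta m$ and $i+\beta m$. Average over the retained ranks.

For (b), write the sum over $J$ as the full sum minus the sum over $J^c$. It suffices to consider $1/4$-nets on each support, which have $e^{Cs\log d}$ points in all. Bernstein's inequality bounds the full sum by $C(\sqrt{mrs\log d}+s\log d)$. With a further union bound over $J^c$, it bounds the other sum by $C(\sqrt{\beta mrx}+x)$, where $x=(s+\beta m)\log d$. Divide by $r|J|\ge mr/3$. ∎
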